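# Recurrent GNNs with Max or Mean Aggregation Reach the Message-Passing Limit, but Not at a Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) that aggregates by maximum, mean or sum sees at best the set, the distribution or the multiset of the states of a node's successors. Each aggregation therefore has its own limit of expressiveness. Recurrent ReLU networks with sum aggregation are known to reach theirs when given the graph size. We prove that max and mean networks reach their limits too, with rational weights and polynomial overhead, on directed graphs, and without knowing the size. In particular, polynomial-time recurrent max networks capture exactly bisimulation-invariant polynomial time. We then show that this power is lost if the features must reach a fixed point. There is a bisimulation-invariant, polynomial-time classifier that no such ReLU network with algebraic weights computes, even if it uses all three aggregations at once, and whatever round is chosen for the readout.

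## 1 Introduction

A GNN repeatedly updates a feature vector at every node of a graph. Before an update, the vectors of a node's successors are compressed into one, usually by their coordinatewise sum, mean or maximum. This choice bounds what the network can see. A sum may reflect how often each vector occurs, a mean reflects only proportions, and a maximum reflects only which vectors occur (Xu et al. 2019). The node classifiers that a network computes are accordingly invariant under graded, proportional or ordinary bisimilarity. We call this invariance the *message-passing limit* of the aggregation.

Can one fixed network reach the limit on graphs of all sizes? A single aggregation in fixed dimension generally loses much more than the limit requires. A maximum of $d$-dimensional vectors, for example, is determined by $d$ of them. A *recurrent* GNN, which applies the same layer for an unbounded number of rounds, might recover this loss over time.

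Rosenbluth and Grohe (2025) proved that it does so for sums, provided that the nodes are given the size of the graph. Their theorem leaves open the other two standard aggregations, although the maximum is a common choice in networks trained to execute graph algorithms (Veličković et al. 2020).

Our first result settles both cases. For each of the three aggregations, every invariant classifier computable in time $T(n)$ is computed by a recurrent ReLU network with rational weights in $O(T(n))+\mathrm{poly}(n)$ rounds (Theorem 5.1). The network is not given $n$, and it signals when its output is correct. Graphs are directed, so a node cannot ask a successor to repeat a message or to keep quiet.

Recurrent GNNs were introduced as systems that run to a fixed point (Scarselli et al. 2009), so one would also like the features to stop changing. Our second result is that this cannot be arranged in general (Theorem 6.2). If a ReLU network with algebraic weights reaches a fixed point on every graph, then it fails on a simple bisimulation-invariant lookup query. This holds even when it combines sum, mean and max. With max alone, it holds for arbitrary combination functions.

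The positive result is proved in three steps. We first implement a machine at each node that can measure an aggregated signal exactly and report a failed measurement. We then use one-bit signals to recover whole messages from all successors in polynomial time. Finally, every node computes a small quotient of the part of the graph that it can reach, and certifies it against those of its successors. The negative result compares cycles with long paths that imitate them until the cycles have reached their fixed points.

After related work (Section 2) and preliminaries (Section 3), we define the networks in Section 4. Sections 5 and 6 prove the two results, and Section 7 lists what remains open.

## 2 Related work

The connection between GNNs and colour refinement is due to Morris et al. (2019) and Xu et al. (2019). Barceló et al. (2020) related networks of fixed depth to graded modal logic. Schönherr and Lutz (2025) study mean aggregation at fixed depth, where continuity of the combination function restricts expressiveness. A similar effect appears in Proposition 4.4.

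Pflueger et al. (2024) and Ahvonen et al. (2024) characterize recurrent GNNs whose aggregation and combination functions are unrestricted. The latter also characterize networks over finite floating-point systems. In neither setting does a fixed ReLU network have to recover an unbounded amount of information from a standard aggregation.

Bollen et al. (2025) introduced a global halting condition and showed that halting sum networks express the graded $\mu$-calculus without knowing the graph size. We use a variant of their halting condition, and their technique of raising a budget until a check succeeds at every node. Bonet (2026) studies recurrent networks with set-based aggregation and identifies a class that is equivalent to Boolean combinations of reachability and safety properties.

The closest work is that of Rosenbluth and Grohe (2025). They obtain the time bound of Theorem 5.1 for sum networks that receive the graph size, and they derive universality on connected graphs under random initialization. They also allow bit strings as labels, whereas our label set is finite. We follow their plan of computing a node's colour, rebuilding a graph from it, and running a Turing machine on that graph. The new ingredients are the communication protocol, its certification under mean aggregation, and the lower bound.

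Several tools are classical. We use the stack encoding of Siegelmann and Sontag (1995). Recovering a quotient from local views is standard for anonymous networks (Norris 1995; Boldi and Vigna 2002). Our protocol combines beeping (Cornejo and Kuhn 2010) with a residue code in the style of superimposed codes (Kautz and Singleton 1964). The lower bound builds on two known observations about a single aggregation: few elements determine a maximum (Qi et al. 2017), and sums of piecewise linear features are not injective (Amir et al. 2023).

## 3 Preliminaries

**Multisets.** All multisets are finite. The image $h(M)$ of a multiset $M$ under a map $h$ is formed by adding multiplicities. Throughout, $a$ ranges over $\{\mathrm{sum},\mathrm{mean},\max\}$, and $\mathrm{agg}_a$ is the corresponding coordinatewise operation on multisets of vectors. It returns the zero vector on the empty multiset.

The *reduct* $\rho_a(M)$ is defined as follows.

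- For sum, it is $M$.
- For mean, all multiplicities are divided by their greatest common divisor.
- For max, all positive multiplicities are replaced by $1$.

The empty multiset is its own reduct. We omit $a$ when it is fixed. In all three cases,
$$\rho(h(M))=\rho(h(\rho(M)))\qquad\text{and}\qquad \mathrm{agg}(M)=\mathrm{agg}(\rho(M)).\tag{1}$$

**Graphs and classifiers.** Fix a finite set of labels. A *multigraph* has finitely many nodes, each with a label $\lambda(v)$ and a multiset $E(v)$ of successors. It is a *graph* if no multiplicity exceeds $1$. Graphs are thus directed and may have loops. A *pointed* multigraph has a distinguished node, its *root*.

A *classifier* is an isomorphism-invariant map $F$ from pointed graphs to $\{0,1\}$. Time bounds $T(n)$ are nondecreasing and refer to multitape Turing machines on graphs with $n$ nodes.

**Colours.** Define
$$\mathrm{col}^0(v)=\lambda(v),\qquad \mathrm{col}^{t+1}(v)=\big(\mathrm{col}^t(v),\ \rho(\mathrm{col}^t(E(v)))\big).$$
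Two nodes, possibly of different multigraphs, are *$a$-equivalent* if their colours agree for every $t$. Pointed multigraphs are equivalent if their roots are. A classifier is *$a$-invariant* if it agrees on $a$-equivalent pointed graphs.

Sum-equivalence is graded bisimilarity, and max-equivalence is ordinary bisimilarity. Mean-equivalence lies between them. Hence a bisimulation-invariant classifier is $a$-invariant for every $a$.

The partition by $\mathrm{col}^{t+1}$ refines the partition by $\mathrm{col}^t$, and once two consecutive partitions agree, all later ones do. In a multigraph with at most $k$ nodes, two nodes are therefore equivalent exactly when they agree on $\mathrm{col}^k$. In particular, equivalence is decidable in polynomial time.

**Quotients and expansions.** The *quotient* $Q(G,v)$ is the pointed multigraph whose nodes are the equivalence classes $[w]$ of the nodes reachable from $v$. Its root is $[v]$, labels are inherited, and $E([w])$ is the reduct of the multiset of classes of successors of $w$.

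The *expansion* of a pointed multigraph $Q$ is the graph with nodes $(q,i)$, where
$$1\le i\le \max\big(1,\max_p E(p)(q)\big).$$
The node $(q,i)$ has the label of $q$, and there is an edge from $(p,j)$ to $(q,i)$ whenever $i\le E(p)(q)$. The root is the first copy of the root of $Q$.

**Lemma 3.1.** *A pointed graph is equivalent to its quotient, and a pointed multigraph is equivalent to its expansion. The expansion of $Q(G,v)$ has no more nodes than $G$.*

*Proof.* Suppose that a map $h$ preserves labels and satisfies $\rho(h(E(w)))=\rho(E(h(w)))$ for all $w$. By (1) and induction on $t$, it preserves $\mathrm{col}^t$. Both $w\mapsto[w]$ and $(q,i)\mapsto q$ are such maps. Taking a reduct never increases a multiplicity, so the number of copies of a class in the expansion is at most its size in $G$. ∎

## 4 Recurrent Graph Neural Networks

**Definition 4.1.** A *recurrent $a$-GNN* of dimension $d$ consists of an initial vector in $\mathbb R^d$ for each label and a combination function $f:\mathbb R^{2d}\to\mathbb R^d$. On a graph, $x^0(v)$ is the initial vector of $\lambda(v)$, and
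$$x^{t+1}(v)=f\big(x^t(v),\ \mathrm{agg}_a(x^t(E(v)))\big).$$
In a *mixed* recurrent GNN, $f$ receives the sum, the mean and the maximum together.

A network is *simple* if $f$ is a feedforward ReLU network. It is *rational* or *algebraic* if, in addition, all weights, biases and initial vectors are rational or algebraic, respectively.

Two coordinates are designated as the *output* and the *alarm*. A node is *accepted* in a round if its output is positive. A round is *correct for $F$* if the accepted nodes are exactly those with $F(G,v)=1$.

**Definition 4.2.** A network

- *settles to $F$ in time $\tau(n)$* if, on every graph with $n$ nodes, every round $t\ge\tau(n)$ is correct for $F$;
- *halts with $F$* if, on every graph, there is a round in which all alarms are zero, and the first such round is correct for $F$;
- *converges* on a graph if $x^{t+1}=x^t$ at all nodes for some $t$.

The message-passing limit is the following statement.

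**Proposition 4.3.** *In a recurrent $a$-GNN, $x^t(v)$ is a function of $\mathrm{col}^t(v)$. Hence every classifier to which it settles is $a$-invariant. The same holds for mixed networks with $a=\mathrm{sum}$.*

*Proof.* Suppose that $x^t=h\circ\mathrm{col}^t$. By (1), the aggregate at $v$ is determined by $\rho(\mathrm{col}^t(E(v)))$. So $\mathrm{col}^{t+1}(v)$ determines both arguments of $f$. For a mixed network, the multiset $\mathrm{col}^t(E(v))$ determines all three aggregates. ∎

The simple networks of Bollen et al. (2025) stop when a coordinate is *positive* at all nodes. Our construction works under that convention for max and sum. For mean it cannot, which is why Definition 4.2 tests for zero.

**Proposition 4.4.** *Suppose that runs stop in the first round in which a designated coordinate is positive at every node. Then no recurrent mean-GNN with a continuous combination function computes the classifier "no successor is black".*

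*Proof.* Let $G$ consist of a white node $u$, a white sink that is its only successor, and an isolated black node. The network stops on $G$ in some round $t$ and accepts $u$.

Add a white node $u'$ whose successors are $N$ new white sinks and one new black sink. As $N\to\infty$, continuity gives $x^t(u')\to x^t(u)$. The new sinks have the same features as the old ones, and the nodes of $G$ prevent a stop before round $t$. For large $N$, the run therefore stops in round $t$ and wrongly accepts $u'$. ∎

## 5 From invariant classifiers to recurrent GNNs

Our first main result is the converse of Proposition 4.3 for computable classifiers.

**Theorem 5.1.** *Let $a\in\{\max,\mathrm{mean},\mathrm{sum}\}$, and let $F$ be an $a$-invariant classifier computable in time $T(n)$. There are a rational recurrent $a$-GNN and a bound $\tau(n)=O(T(n))+\mathrm{poly}(n)$ such that, on every graph with $n$ nodes:*

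1. *every round in which all alarms are zero is correct for $F$;*
2. *all alarms are zero in every round $t\ge\tau(n)$.*

*The network thus halts with $F$ and settles to $F$ in time $\tau(n)$. All its features lie in $[0,1]$.*

The network works in *phases* with budgets $k=1,2,4,\dots$. A phase succeeds when its budget is large enough. When the budget is too small, the computation may break down, but the breakdown must raise an alarm and must not affect later phases. Section 5.1 sets up this mechanism. Section 5.2 shows how to exchange messages within a phase, and Section 5.3 uses the messages to compute $F$.

### 5.1 Register programs and phases

Write $\mathrm{clip}(y)=\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$.

A *register program* has finitely many states and finitely many registers with values in $[0,1]$. Some registers are read-only inputs, supplied afresh at each step. Each state $q$ specifies:

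- for every writable register $r$, a rational affine function $A_{q,r}$ of the registers;
- a register $b_q$ to be tested;
- two next states $q_0$ and $q_1$.

In one step from $q$, every writable register $r$ receives $\mathrm{clip}(A_{q,r})$. The program moves to $q_0$ or $q_1$ according to whether the old value of $b_q$ is $0$ or $1$. If that value is strictly between $0$ and $1$, the program *faults*. States that need no test use a register that is always $0$. A program *idles* by remaining in a state that changes no register.

**Lemma 5.2.** *For every register program there is a rational feedforward ReLU network whose iteration simulates it step by step until it faults. The network has a coordinate $\phi$ that is zero until the first fault and positive afterwards. All coordinates remain in $[0,1]$, even after a fault.*

*Proof.* Encode the state by indicators $e_q$. Put $g(e,y)=\mathrm{ReLU}(e+y-1)$, which equals $ey$ for $e\in\{0,1\}$ and $y\in[0,1]$. Use the updates
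$$
\begin{aligned}
r'&=\mathrm{clip}\Big(\sum_q g\big(e_q,\mathrm{clip}(A_{q,r})\big)\Big),\\
e'_p&=\mathrm{clip}\Big(\sum_{q:\,q_1=p}g(e_q,b_q)+\sum_{q:\,q_0=p}g(e_q,1-b_q)\Big),\\
\phi'&=\mathrm{clip}\Big(\phi+\sum_q g\big(e_q,\min(b_q,1-b_q)\big)\Big).
\end{aligned}
$$
These are ReLU expressions. While every tested value is Boolean, they reproduce the program and leave $\phi=0$. The first non-Boolean test makes $\phi$ positive, and $\phi$ never decreases. ∎

Register programs simulate Turing machines with constant slowdown and without faults. Following Siegelmann and Sontag (1995), store a stack $b_1b_2\cdots$ as $r=\sum_i(2b_i+1)4^{-i}$. Then $\mathrm{clip}(4r)$ is the bit "the stack is nonempty", and $\mathrm{clip}(4r-2)$ is the top bit. Pushing or popping a known bit is an affine operation, and two stacks simulate a tape.

Every node stores its label permanently and runs two programs, a *timer* and a *worker*.

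**The timer.** This program has no inputs, never faults, and runs identically at all nodes. Let $P(k)=ck^c$, where the integer $c$ will be chosen at the end. During phase $k$, the timer holds $u=1/(2k)$ in a register and emits one-step pulses on two others.

- It emits $P(k)$ pulses on *tick*, with a pause of at least $P(k)$ steps before each.
- After a further pause of at least $P(k)^2$ steps, it emits one pulse on *reset* and halves $u$. This begins the next phase.

With unary counters, phase $k$ takes $O(P(k)^2)$ steps.

**The worker.** This program has writable registers *beep*, *result* and *done*, among others, all initially $0$. Its inputs are the node's label, $u$, *tick*, and the *signal*
$$s=\mathrm{clip}\big(\text{the aggregate of the successors' beep registers}\big).$$
It *gives up* by idling with $\mathit{done}=0$.

The worker first obtains $k$ by doubling a copy $y$ of $u$ until it equals $1$. The test $\mathrm{clip}(2y-1)$ is Boolean because $y$ is a power of two.

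**The end of a phase.** On a reset pulse, the network sets
$$\mathit{output}:=\mathit{result},\qquad \mathit{alarm}:=\mathrm{clip}(\phi+1-\mathit{done}),$$
and restores all worker coordinates, including $\phi$, to their initial values. Otherwise, output and alarm are unchanged. Initially they are $0$ and $1$. Each of these choices has the form $g(\mathit{reset},y)+g(1-\mathit{reset},y')$ with $y,y'\in[0,1]$, so it is exact even after a fault.

Call a phase *clean* if every worker sets $\mathit{done}=1$ in it and none faults. By Lemma 5.2, all alarms are zero exactly when the most recently completed phase was clean.

### 5.2 Exchanging messages

In a *beep round*, every worker chooses a bit $\beta$. It writes $\beta$ to its beep register for max and mean, and $\beta u$ for sum. It then waits in a state that copies $s$ to a register at every step, and leaves that state on the next tick.

We will choose $P$ so that every worker that has neither faulted nor given up is already waiting when the tick arrives. If all workers take part, and $j$ of a node's $\Delta>0$ successors choose $1$, then the stored signal is
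$$\min(j,1)\ \text{ for max},\qquad j/\Delta\ \text{ for mean},\qquad \min\big(1,j/(2k)\big)\ \text{ for sum}.\tag{2}$$
At a sink it is $0$.

**Lemma 5.3.** *There is a routine of $\mathrm{poly}(k)$ steps that, given $s\in[0,1]$ in a register, either faults, gives up, or returns integers $i,D$ with $s=i/D$. It returns such integers whenever $s$ is a fraction with denominator at most $2k$.*

*Proof.* Compute $s/(2k)$ by halving. Consider each pair with $1\le D\le2k$ and $0\le i\le D$. Repeated addition gives $Ds/(2k)$ and $i/(2k)$, both in $[0,1]$. Their absolute difference is obtained from $|y-z|=\mathrm{clip}(y-z)+\mathrm{clip}(z-y)$. Doubling it $2\log_2(2k)$ times, with clipping, gives
$$\min\big(1,\ 2k\,|Ds-i|\big).$$
Test this value, and return $(i,D)$ if it is zero. Give up if no pair is returned.

A returned pair is exact. If $s$ has denominator at most $2k$, then every $|Ds-i|$ is either $0$ or at least $1/(2k)$. No test then faults, and one of them yields zero. ∎

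Workers apply this routine after each beep round. For sum, they also give up if $s=1$, since the signal may have been clipped. By (2), measurements succeed whenever $n\le k$ and all workers take part.

**Lemma 5.4.** *Suppose that each worker holds a message of $L$ bits, where $L$ is a fixed polynomial in $k$. There is a protocol with $\mathrm{poly}(k)$ beep rounds and $\mathrm{poly}(k)$ steps of local computation with the following properties.*

1. *If no worker faults or gives up, every worker learns the reduct of the multiset of its successors' messages.*
2. *If $n\le k$, no worker faults or gives up.*

*Proof.* Read messages as integers below $2^L$. Use one beep round for each tuple $(p,r,i,b)$, where $p$ is one of the first $Lk^2$ primes, $0\le r<p$, $1\le i\le L$, and $b\in\{0,1\}$. In this round, a worker chooses $1$ exactly when its message is congruent to $r$ modulo $p$ and has $i$-th bit $b$.

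Say that $p$ *separates* at a node if there are no $r,i$ for which the node receives nonzero signals for both values of $b$. By (2), a signal is zero exactly when no successor chooses $1$. Thus $p$ separates exactly when distinct messages of successors have distinct residues modulo $p$.

A worker that finds no separating prime gives up. Otherwise it takes the first one. Each residue with a nonzero signal then belongs to exactly one message, and the signals spell out its bits. For sum, the nonzero signal is the multiplicity of that message divided by $2k$. For mean, it is the relative frequency, and scaling these frequencies to coprime integers gives the reduct. For max, the set of messages is the reduct. This proves the first property.

If $n\le k$, a node has at most $k$ distinct messages among its successors. The product of their pairwise absolute differences is a positive integer below $2^{Lk^2}$, so it has fewer than $Lk^2$ prime divisors. One of our primes therefore separates. ∎

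A sender's behaviour in this protocol depends only on $k$ and its own message. This is why no feedback along reversed edges is needed.

### 5.3 Computing and certifying the quotient

In phase $k$, the worker at $v$ performs four stages. It gives up whenever it meets malformed data or data exceeding the bounds stated below.

**Stage 1: colours.** Compute $\mathrm{col}^{2k}(v)$ by $2k$ applications of Lemma 5.4.

A colour $\mathrm{col}^t(v)$ is stored as a table with levels $0,\dots,t$. Level $i$ lists, without repetition, the colours of depth $i$ that occur inside it. An entry above level $0$ consists of a pointer to the level below and a vector of multiplicities over that level. We allow at most $k$ entries per level and multiplicities at most $k$, so a table has $\mathrm{poly}(k)$ bits. These bounds hold if $n\le k$.

To compute the next colour, merge the node's table with the received tables, identifying equal entries from the bottom level upwards, and add a top entry. Different tables may describe the same colour. This causes no difficulty, because by (1) the reduct of the messages determines the reduct of the colours.

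**Stage 2: the quotient.** The colour $\mathrm{col}^{t+1}(w)$ determines $\mathrm{col}^t(w)$ and the set of depth-$t$ colours of the successors of $w$. From $\mathrm{col}^{2k}(v)$, we can therefore read off the set of all pairs
$$\mathrm{col}^{k+1}(w)=\big(\mathrm{col}^k(w),\ \rho(\mathrm{col}^k(E(w)))\big)$$
for which $w$ is within distance $k-1$ of $v$.

Take the first components as the nodes of a multigraph $Q_v$, and the second components as their successor multisets. Its root is $\mathrm{col}^k(v)$. Give up if this does not define a multigraph. If $n\le k$, every reachable node is within distance $k-1$ and $\mathrm{col}^k$ determines equivalence. In that case, $Q_v$ is the quotient $Q(G,v)$.

**Stage 3: the certificate.** Exchange the pointed multigraphs $Q_v$ by Lemma 5.4. Form $Q'_v$ from the disjoint union of the received multigraphs by adding a new root with label $\lambda(v)$. Its successors are the received roots, with the multiplicities of the received reduct. Give up unless $Q'_v$ is equivalent to $Q_v$.

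**Stage 4: the answer.** Compute $F$ on the expansion of $Q_v$. Store the answer in *result*, set $\mathit{done}=1$, and idle.

**Lemma 5.5.** *In a clean phase, $Q_v$ is equivalent to $(G,v)$ for every node $v$, whether or not $n\le k$. If $n\le k$, every worker passes the first three stages.*

*Proof.* Write $\mathrm{col}^t(Q)$ for the colour of the root of $Q$. In a clean phase, $Q_v$ and $Q'_v$ have the same colours. We prove $\mathrm{col}^t(Q_v)=\mathrm{col}^t(v)$ for all $v$ by induction on $t$.

For $t=0$, the root of $Q'_v$ has label $\lambda(v)$. For the step, Lemma 5.4 and (1) give
$$\mathrm{col}^{t+1}(Q'_v)=\Big(\mathrm{col}^t(Q'_v),\ \rho\big(\{\!\{\mathrm{col}^t(Q_w):w\in E(v)\}\!\}\big)\Big).$$
By the induction hypothesis, this is $\mathrm{col}^{t+1}(v)$.

If $n\le k$, all exchanges succeed, all size bounds hold, and each $Q_v$ is the true quotient. By Lemma 3.1 and (1), both $Q_v$ and $Q'_v$ are then equivalent to $(G,v)$, so the check in Stage 3 succeeds. ∎

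*Proof of Theorem 5.1.* The worker does not depend on $P$. Its number of beep rounds is bounded by a polynomial in $k$. So is its local computation before it starts evaluating $F$, whatever signals it receives. Choose $c$ so that $P(k)$ exceeds both bounds. Workers that have neither faulted nor given up then take part in the same beep round at each tick, as assumed in Section 5.2. Lemma 5.2 and the reset rule turn timer and worker into one rational recurrent $a$-GNN.

Suppose that all alarms are zero. The last completed phase was clean, and the output at $v$ is the value of $F$ on the expansion of $Q_v$. By Lemmas 3.1 and 5.5 and the invariance of $F$, this value is $F(G,v)$. This proves the first assertion.

If $k\ge n$, every worker reaches Stage 4, and its expansion has at most $n$ nodes. The phase is then clean as soon as $P(k)^2\ge P(k)+C\,T(n)$, for a constant $C$. Let $k_0$ be the least budget meeting both conditions. All later budgets meet them too. Doubling $k$ multiplies $P(k)$ by a constant, so
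$$P(k_0)^2=O(T(n))+\mathrm{poly}(n).$$
The phases up to $k_0$ take $O(P(k_0)^2)$ rounds in total, which proves the second assertion. ∎

For max and sum, every signal is a multiple of $1/(2k)$, so no worker ever faults. The alarm is then Boolean, and $1-\mathit{alarm}$ is a halting coordinate in the sense of Bollen et al. (2025).

### 5.4 Consequences

**Corollary 5.6.** *A rational recurrent $a$-GNN that settles to $F$ in polynomial time exists if and only if $F$ is $a$-invariant and computable in polynomial time.*

*Proof.* Sufficiency is Theorem 5.1, and necessity of invariance is Proposition 4.3. For a suitable integer $C$, the features after $t$ rounds have common denominator $C^{t+1}(n!)^t$ and absolute value at most $(Cn)^{t+1}$. Polynomially many rounds can therefore be evaluated in polynomial time. ∎

Otto (1999) proved that a property of finite pointed graphs is bisimulation-invariant and decidable in polynomial time exactly when it is definable in the higher-dimensional $\mu$-calculus. That logic thus characterizes polynomial-time rational max-GNNs, with no restriction to a background logic.

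Under random node initialization (Abboud et al. 2021), the three aggregations become equally powerful.

**Corollary 5.7.** *Let $F$ be computable in time $T(n)$ and depend only on the subgraph reachable from the root. Give each node an additional initial feature, independent and uniform in $[0,1]$. For each $a$, there is a rational recurrent $a$-GNN whose rounds are almost surely correct for $F$ from some point on. The expected time until that point is $O(T(n))+\mathrm{poly}(n)$.*

*Proof.* Keep the random feature unchanged. In phase $k$, the worker extracts $k$ bits from a copy $y$ of it. For each bit, it computes $b=\mathrm{clip}(2^k(y-\frac12))$ by doubling, tests $b$, and sets $y:=2y-b$. The doubling map preserves the uniform distribution, so each test faults with probability at most $2^{-k}$. The worker appends these bits to its label in Stages 1 to 3, and removes them in Stage 4.

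Let $k\ge n$. With probability at least $1-2k^22^{-k}$, no extraction faults and all extended labels are distinct. Then $Q_v$ is the reachable subgraph itself, whichever aggregation is used. A phase $k\ge k_0$ therefore fails with probability at most $2k^22^{-k}$. Since
$$\sum_k k^22^{-k}P(2k)^2<\infty,$$
almost surely only finitely many phases fail, and failures after $k_0$ add only a constant to the expected time. ∎

## 6 The cost of convergence

The networks of Section 5 keep working after their outputs have settled. We now show that this cannot be avoided. Let the labels be white, black and blue.

**Definition 6.1.** The classifier $\mathsf{Lookup}$ accepts a node $v$ if some successor of $v$ is bisimilar to a successor of a blue node reachable from $v$.

This classifier is bisimulation-invariant and computable in polynomial time. By Theorem 5.1, each of the three aggregations on its own suffices to halt with it in polynomial time.

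Let $C_j$ be the directed cycle with $j$ nodes, in which the root is black and all other nodes are white.

**Theorem 6.2.** *Let $\mathcal N$ be a recurrent GNN that converges on every $C_j$. Suppose that $\mathcal N$ is either*

1. *a max-GNN with an arbitrary combination function, or*
2. *an algebraic mixed GNN.*

*Then there is a graph on which no round of $\mathcal N$ is correct for $\mathsf{Lookup}$.*

Such a network can neither settle to $\mathsf{Lookup}$ nor halt with it. The second case includes all rational sum-, mean- and max-GNNs.

*Proof.* Let $d$ be the dimension of $\mathcal N$, and let $m$ be an integer to be fixed below.

**The graphs.** Choose a round $t_0$ by which $\mathcal N$ has converged on $C_1,\dots,C_m$. Write $y_j^t$ for the feature vector at the root of $C_j$ in round $t$, and put $y_j=y_j^{t_0}$. For each coordinate, choose an index $j$ at which $y_j$ is largest in that coordinate. Let $W$ be the set of chosen indices, so $|W|\le d$.

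We use two further kinds of pointed graph.

- The *imitation* $I_j$ is a path with nodes $0,\dots,t_0$ and root $0$. Node $i$ is black if $j$ divides $i$, and white otherwise.
- The *probe* $B_j$ starts with a path of $t_0+1$ white nodes. This path leads to a blue node, whose only successor is the root of a copy of $C_j$.

By Proposition 4.3, the root of $I_j$ has features $y_j^t$ for all $t\le t_0$. In those rounds, the root of $B_j$ has features $y_0^t$ that do not depend on $j$.

Our graph will have three white nodes $v^+$, $v^-$ and $v^\circ$. Their successors are roots of disjoint copies of cycles, imitations and probes. All probes have the same index $j^*$. An imitation reaches a sink, a probe has a white root, and roots of cycles of different lengths are not bisimilar. So $\mathsf{Lookup}$ accepts one of these three nodes exactly when a copy of $C_{j^*}$ is attached directly to it.

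The nodes $v^+$ and $v^-$ will have the same positive numbers of probes and of imitations of each index. In addition, $v^\pm$ has $c_j^\pm$ copies of $C_j$. We will ensure that
$$c^+_{j^*}>0,\qquad c^-_{j^*}=0,\qquad x^t(v^+)=x^t(v^-)\ \text{ for all }t\ge t_0.\tag{3}$$
The node $v^\circ$ is obtained from $v^+$ by replacing each directly attached cycle by its imitation. Then $x^t(v^+)=x^t(v^\circ)$ for all $t\le t_0$.

Now $\mathsf{Lookup}$ accepts $v^+$ and rejects $v^-$ and $v^\circ$. In every round, $v^+$ has the same features as one of the two rejected nodes. It therefore suffices to establish (3).

**Case 1.** Take $m=d+1$ and $j^*\notin W$. Use one probe and one imitation of each index. Attach the cycles indexed by $W$ to both nodes, and also attach $C_{j^*}$ to $v^+$.

Up to round $t_0$, the additional cycle has the same root features as its imitation. From round $t_0$ on, each of its coordinates is dominated by a cycle indexed by $W$. The two nodes thus receive the same maximum in every round, which gives (3).

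**Case 2.** Let $K$ be the real number field generated by the parameters of $\mathcal N$, and let $D$ be its degree over $\mathbb Q$. All features lie in $K$. Take $m=(4d+1)D+1$.

Consider a white node with $n_0>0$ probes and, for each $j$, a total of $n_j>0$ cycles and imitations of index $j$. Put $\mathbf n=(n_0,\dots,n_m)$ and $|\mathbf n|=\sum_jn_j$. For $t<t_0$, its three aggregates are
$$\sum_{j=0}^m n_jy_j^t,\qquad \frac1{|\mathbf n|}\sum_{j=0}^m n_jy_j^t,\qquad \max_{0\le j\le m}y_j^t.$$
Each of their coordinates has the form
$$h(\mathbf n)=\alpha\cdot\mathbf n+\frac{\beta\cdot\mathbf n}{|\mathbf n|},\qquad \alpha,\beta\in K^{m+1}.\tag{4}$$
Functions of this form constitute a vector space over $K$ that contains the constants.

Prescribe which ReLU units are active at this node during the first $t_0$ updates. Under that pattern, every pre-activation and every coordinate of $x^{t_0}$ has the form (4). Collect these functions, over all of the finitely many patterns, into a finite family $\mathcal H$. The signs of the members of $\mathcal H$ at $\mathbf n$ determine the actual pattern, one unit after another.

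Choose a positive integer vector $\mathbf z$ that is orthogonal to none of the nonzero vectors $\alpha,\beta$ occurring in $\mathcal H$. Fix $\mathbf c\in\mathbb N^{m+1}$ and let $N$ be large. If $\alpha\ne0$, then $h(N\mathbf z+\mathbf c)$ has the sign of $\alpha\cdot\mathbf z$. If $\alpha=0$, it has the sign of $\beta\cdot\mathbf z$. These signs do not depend on $\mathbf c$.

Consequently, there are functions $h_1,\dots,h_d$ of the form (4), with coefficient vectors $\alpha_i,\beta_i$, such that
$$x^{t_0}=\big(h_1(\mathbf n),\dots,h_d(\mathbf n)\big)\quad\text{at }\mathbf n=N\mathbf z+\mathbf c,\tag{5}$$
for every fixed $\mathbf c$ and all sufficiently large $N$.

Consider the following homogeneous equations for $\delta=(0,\delta_1,\dots,\delta_m)$:
$$
\alpha_i\cdot\delta=\beta_i\cdot\delta=0\ \ (1\le i\le d),\qquad
\sum_{j=1}^m\delta_jy_j=0,\qquad
\sum_{j=1}^m\delta_j=0,\qquad
\delta_j=0\ \ (j\in W).
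$$
These are at most $4d+1$ scalar equations over $K$. In a basis of $K$, they become at most $(4d+1)D<m$ equations over $\mathbb Q$. They therefore have a nonzero integer solution. Its entries sum to zero, so $\delta_{j^*}>0$ for some $j^*$, and $j^*\notin W$.

Put $c_0^\pm=0$, put $c_j^\pm=1$ for $j\in W$, and put $c_j^\pm=\max(\pm\delta_j,0)$ otherwise. Then $\mathbf c^+-\mathbf c^-=\delta$, and the first two conditions of (3) hold. Give both nodes $Nz_0$ probes and $Nz_j$ copies of $I_j$, where $N$ is large enough for (5) to hold with both $\mathbf c^+$ and $\mathbf c^-$.

The equations for $\delta$ and (5) give $x^{t_0}(v^+)=x^{t_0}(v^-)$. In every round $t\ge t_0$, probes and imitations contribute equally at the two nodes. The cycles contribute

- the same sum, because $\sum_j\delta_jy_j=0$;
- the same number of successors, because $\sum_j\delta_j=0$;
- the same maximum, because all cycles indexed by $W$ are present at both nodes.

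All three aggregates therefore agree from round $t_0$ on, and (3) follows by induction. ∎

The obstruction needs both exact convergence and ignorance of the graph size.

**Proposition 6.3.** *Let $F$ be as in Theorem 5.1.*

1. *The network of Theorem 5.1 can be chosen so that all features converge to zero geometrically.*
2. *If every node receives $n$ as an additional initial feature, there is a rational recurrent $a$-GNN that settles to $F$ and converges on every graph.*

*Proof.* For the first statement, add a coordinate with value $2^{-t}$ in round $t$. Multiply every bias by this coordinate, and halve the result of the combination function. ReLU and the three aggregations are positively homogeneous, so the new features are $2^{-t}$ times the old ones. This preserves the signs of outputs and alarms.

For the second, update the additional feature by $y\mapsto\mathrm{ReLU}(y-1)$. The timer obtains $n$ by counting the rounds in which $\mathrm{clip}(y)=1$. It sets $u=1/(2k)$ for the least power of two $k\ge n$, emits a reset and the ticks of phase $k$, and then idles. Every worker completes the four stages and idles. Let the output copy *result* in every round. All features are then eventually constant. ∎

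## 7 Concluding remarks

Recurrence recovers all the information that max, mean and sum aggregation lose beyond their respective invariances, and it does so at polynomial cost. On directed graphs of unknown size, this requires some nodes to keep transmitting indefinitely. A node cannot know how much time its predecessors will need, and its final feature vector cannot carry enough information through the aggregation.

These are results about expressiveness. The constructions use exact rational arithmetic, their polynomial overhead has not been optimized, and nothing here shows that training would find them.

Two questions about convergence remain. Our lower bound for sum and mean uses the finite degree of the field of weights. A transcendental weight can make sums injective on the relevant multisets (Bravo et al. 2024), and we do not know whether converging ReLU networks can exploit this to reach the limit. We also do not know which classifiers converging rational networks do compute. In particular, Theorem 6.2 does not answer the question of Bollen et al. (2025) whether they express the whole graded $\mu$-calculus.
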